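# The Largest Gain from Phase Memory on the Dirty Paper Channel with Uniform Phase Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dirty paper channel is considered in which a real Gaussian interference, known at the transmitter, is rotated by a phase known only at the receiver. For independent uniform phases, Rini and Shamai found that the capacity pre-log under strong interference is $1/2$, which requires no pre-cancellation. We determine how far this value can be raised when each phase remains uniform but the phases are dependent, with a joint law known at the transmitter. For every such process of information dimension $\delta$, the pre-log is at most

$$\min\{2/3,\ (3-\delta)/4\}.$$

Explicit processes with independent blocks attain this bound for every $1/3<\delta\le1$ and approach it for every $0<\delta\le1/3$. Linear pre-coding over three channel uses suffices. The value $2/3$ is also approached by stationary Markov phases. For every $k$, some $k$-wise independent uniform phases have pre-log above $1/2$.

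## I. Introduction

A base station can learn the signal of a neighbouring cell through the backhaul. It is much harder for it to learn the phase with which that signal reaches a user. If the phase is known, Gel'fand–Pinsker binning [1] removes the interference at no cost, as Costa showed [2]. If only the receiver knows it, capacity has the variational expression of Cover and Chiang [3], which is difficult to evaluate.

Grover and Sahai [4] studied phase uncertainty in this setting, and Khisti et al. [5] studied the related problem of several possible interference sequences. Rini and Shamai [6] considered independent, identically distributed (iid) phases. Their bounds give pre-log $3/4$ for two well-separated equiprobable phases and $1/2$ for a uniform phase. They concluded that pre-cancellation does not help in the uniform case. Further iid fading laws are treated in [7].

It is remarked in [6] that memoryless fading is the worst case, but the value of memory is not quantified. We ask how large that value can be. To separate memory from knowledge of individual phases, we require every phase to be exactly uniform. The transmitter knows the law of the process and observes none of its realizations.

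We measure the randomness of the process by its information dimension $\delta\in[0,1]$, the number of free real parameters per channel use. Our main result is that, for $0<\delta\le1$, the supremum of the pre-log over these processes is

$$\min\left\{\frac23,\ \frac{3-\delta}{4}\right\}.$$

The outer bound allows arbitrary memory. The matching examples have independent blocks with known boundaries. They are built from the phase response, at three frequencies, of an all-pass filter with unknown detuning. One fixed pre-coder removes one of three interference dimensions, whatever the detuning is.

Section II defines the model and Section III reviews related results. Section IV gives the outer bound and Section V the matching constructions. Section VI contains numerical examples and Section VII concludes. Longer proofs are outlined in the text and given in full in the Appendix.

## II. Dirty Paper Channel with Phase Memory

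As in [6], the channel output is

$$Y_j=X_j+e^{i\theta_j}S_j+Z_j,\qquad j=1,\dots,N.$$

The interference $S_j\sim\mathcal N(0,Q)$ is real and iid, and the noise $Z_j\sim\mathcal{CN}(0,1)$ is iid. The complex input $X^N$ is a function of the message $W$ and of $S^N$, with $\frac1N\sum_j\mathbb E|X_j|^2\le P$. The receiver observes $(Y^N,\theta^N)$. The message, interference, noise and phase process are mutually independent, and $P,Q>0$. Capacity under vanishing average error probability is denoted by $C=C(P,Q)$.

A phase process is **marginally uniform** if every $\theta_j$ is uniform on the circle. Let $[\theta]_n$ be the quantization of $\theta$ into $n$ equal arcs, and put

$$H_n=\liminf_{N\to\infty}\frac1N H([\theta^N]_n),\qquad \delta=\liminf_{n\to\infty}\frac{H_n}{\log n}.$$

Thus $\delta$ is the lower information dimension rate; see [8]. The **pre-log** is

$$d=\limsup_{P\to\infty}\frac{C(P,P)}{\log P}.$$

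From now on,

$$m=1+\min\{P,Q\},\qquad n=\lceil\sqrt m\,\rceil,\qquad R_0=\log(1+P)-\tfrac12\log m.$$

Treating the interference as noise attains $\frac12\log(1+P)+\frac12\log\big(1+\frac{P}{1+2Q}\big)$, which is within half a bit of $R_0$. Hence $C-R_0$ measures the gain from pre-cancellation.

Logarithms are binary. The letter $c$ denotes absolute constants that may change from line to line. The constants in $O(\cdot)$ are also absolute unless a subscript is shown.

## III. Related Results

We use the following coding theorem, applied to blocks of $L$ channel uses.

**Theorem 1. Binning over Blocks [1], [3].** *Suppose that successive blocks of $L$ phases are iid. For any $P_{U,X^L|S^L}$ meeting the power constraint, with $(U,X^L,S^L)$ independent of $\theta^L$ and $I(U;S^L)<\infty$,*

$$LC\ge I(U;Y^L|\theta^L)-I(U;S^L).$$

The same bound holds if the sequence of phase blocks is stationary and ergodic. Indeed, averaged over the codebook, the transmitted blocks are exchangeable and independent of the phases. The binning proof therefore uses the phases only through the convergence of their empirical distribution. This extension is needed only for Theorem 8.

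The closest general converse is the aligned image sets bound of Davoodi and Jafar [9]. It concerns the real two-user, two-antenna broadcast channel. If the joint density of the unknown coefficients has peak $O(P^{\alpha/2})$ per coefficient, the sum degrees of freedom are at most $1+\alpha$. Laws under which some coefficients are functions of others are excluded.

In our model $1-\delta$ plays the role of $\alpha$, and the analogous bound would be $d\le1-\delta/2$. Without a condition on the marginals this cannot be improved, since a fraction $1-\delta$ of the phases could be deterministic. Theorem 2 shows that with uniform marginals at most half of that gain is available.

Known dependence among unknown coefficients was exploited in Jafar's blind interference alignment [10]. The effect of coherence time on interference networks is studied in [11]. For finite uncertainty sets, alignment schemes appear in [12], [13] and outer bounds based on several channel states in [14].

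Our converse borrows three further ideas: comparing two inputs with the same image [9], [15], splitting entropy across scales [16], and the cone geometry of tangent circles [17].

We do not use the uniform-phase converse of [6]. Its proof conditions on the phase of the input, which can depend on $S^N$, and then uses the unconditioned law of $S^N$. The case $\delta=1$ of Theorem 2 confirms its pre-log independently.

## IV. Phases with Arbitrary Memory

**Theorem 2. Outer Bound.** *For every marginally uniform process and all $P,Q$,*

$$C\le R_0+\tfrac16\log m+c,\tag{1}$$

$$C\le R_0+\tfrac12(\log n-H_n)+c\sqrt{\log n}.\tag{2}$$

*In particular, $d\le\min\{2/3,(3-\delta)/4\}$.*

*Outline of proof.* The receiver sees the point $V_j=(X_j,S_j)\in\mathbb R^3$ projected along $(-e^{i\theta_j},1)$. The gain over $R_0$ is bounded by the uncertainty $\Lambda$ about $V^N$ that remains after decoding. Three distinct projection directions form a basis, which leads to (1).

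For (2), draw a second candidate $V'$ from the receiver's posterior. A large difference $V'_j-V_j$ reveals $\theta_j$ accurately. This gives a lower bound on $H(V|V')$ that contains $\Lambda$. On the other hand, $V'_j$ confines $V_j$ to a cone, and a projection in a fresh direction then locates $V_j$ on that cone. This gives an upper bound on $\Lambda+H(V|V')$. Together the two inequalities bound $2\Lambda$. The full proof is in Appendices A–C. ∎

## V. All-Pass Phase Fading

We first reduce achievability to linear algebra. For a block of $L$ phases, let $\Phi=\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_L})$.

**Theorem 3. Linear Pre-coding Inner Bound.** *Suppose that the phase blocks are iid, or stationary and ergodic. For a fixed $A\in\mathbb C^{L\times L}$ with operator norm $\|A\|$, let*

$$g=\frac1L\,\mathbb E\dim_{\mathbb R}\{s\in\mathbb R^L:\Phi s=As\}.$$

*Then, for all $P,Q$,*

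$$C\ge R_0+\frac g2\log m-\log(1+\|A\|)-2.$$

*Outline of proof.* The auxiliary codeword conveys a noisy version of the interference. The transmitter subtracts $A$ times the remainder, so the residual interference occupies only $L(1-g)$ real dimensions on average. The full proof is in Appendix D. ∎

We need one matrix $A$ that works for a continuum of phase vectors. Write

$$\theta_j=2\arctan t_j,\qquad e^{i\theta_j}=\frac{1+it_j}{1-it_j}.$$

The phase is uniform exactly when $t_j$ has the Cauchy density $f(t)=1/(\pi(1+t^2))$. Fix $\epsilon>0$. We call three phases an **all-pass triple** if

$$(t_1,t_2,t_3)=(t-\epsilon,\ t,\ t+\epsilon)\quad\text{for some }t\in\mathbb R.$$

Adjacent phases in such a triple differ by at most $2\epsilon$.

**Lemma 4. Alignment of All-Pass Triples.** *Define $A_\epsilon\in\mathbb C^{3\times3}$ by*

$$(A_\epsilon s)_j=-s_j+\frac{1+i(j-2)\epsilon}{\epsilon^2}(s_1-2s_2+s_3)+\frac{i}{2\epsilon}(s_3-s_1).$$

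*Then $\|A_\epsilon\|\le c(1+\epsilon^{-2})$. For every all-pass triple, the real vector $q_j=1+t_j^2$ satisfies $\Phi q=A_\epsilon q$.*

*Proof.* We have $q_1-2q_2+q_3=2\epsilon^2$ and $q_3-q_1=4\epsilon t$. Hence

$$(A_\epsilon q)_j=2-q_j+2it_j=(1+it_j)^2=e^{i\theta_j}q_j.$$

The norm bound follows from the entries. ∎

We next make the marginals exactly uniform. Put

$$f_\epsilon(t)=f(|t|+\epsilon),\qquad w=\int f_\epsilon=1-\frac2\pi\arctan\epsilon.$$

Define a law $\mu_\epsilon$ on triples as follows.

- With probability $w$, draw $t$ from $f_\epsilon/w$ and use its all-pass triple.
- Otherwise draw $t_1,t_2,t_3$ independently, with $t_j$ having density $\big(f(u)-f_\epsilon(u-(j-2)\epsilon)\big)/(1-w)$.

The latter densities are nonnegative because $|u-(j-2)\epsilon|+\epsilon\ge|u|$. Adding the two cases shows that each $t_j$ has density $f$.

**Theorem 5. Gap between Inner and Outer Bounds.** *The process with iid triples of law $\mu_\epsilon$ is marginally uniform and has $\delta=1-2w/3$. There is a constant $c_\epsilon$, depending only on $\epsilon$, such that for all $P,Q$,*

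$$-c_\epsilon\le C-R_0-\frac w6\log m\le c_\epsilon+c\sqrt{\log n}.$$

*Its pre-log is $1/2+w/6=(3-\delta)/4$.*

*Proof.* In the first case of the construction, $\theta_2$ has a bounded density, and $\theta_1,\theta_3$ are smooth functions of it on the circle. The quantized triple therefore has entropy $\log n+O_\epsilon(1)$. In the second case the phases are independent with bounded densities, and the entropy is $3\log n+O_\epsilon(1)$. Revealing the case changes entropy by at most one bit. Thus

$$H_n=(1-2w/3)\log n+O_\epsilon(1).$$

The upper bound follows from (2). The lower bound follows from Theorem 3, since Lemma 4 gives $g\ge w/3$. ∎

**Theorem 6. The Largest Pre-log.** *For every $0<\delta\le1$, the supremum of $d$ over marginally uniform processes of information dimension $\delta$ equals*

$$\min\{2/3,\ (3-\delta)/4\}.$$

*It is attained if $\delta>1/3$. Moreover, for fixed $P,Q$, the supremum $C^*$ of capacity over all marginally uniform processes satisfies*

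$$-2\log\log(2m)-c\ \le\ C^*-\Big(\log(1+P)-\tfrac13\log m\Big)\ \le\ c.$$

*Proof.* Theorem 2 gives the upper bounds. As $\epsilon$ ranges over $(0,\infty)$, Theorem 5 covers every $\delta\in(1/3,1)$. Independent phases cover $\delta=1$.

For $0<\delta\le1/3$, form iid blocks of $K$ triples, each triple having law $\mu_\epsilon$. With probability $\beta$ the triples in a block are independent, and otherwise they are identical. The dimension is

$$(1-2w/3)\big(\beta+(1-\beta)/K\big),$$

which equals $\delta$ for suitable $K$ and $\beta$. Applying $A_\epsilon$ to each triple gives $g\ge w/3$. Hence $d\ge1/2+w/6$, which tends to $2/3$ as $\epsilon\to0$.

For the last claim, take $\epsilon=1/\log(2m)$ in Theorem 3. Then $(1-w)\log m\le1$ and $\log(1+\|A_\epsilon\|)\le2\log\log(2m)+c$. ∎

*Remark 7.* Suppose instead that every triple is all-pass, with iid Cauchy detunings. The marginals then have bounded densities, which is all that the proof of (1) needs. With Theorem 3 this gives the finite-gap characterization

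$$C=\log(1+P)-\tfrac13\log m+O_\epsilon(1).$$

A pre-log gain requires neither block boundaries nor dependence among a small number of phases.

**Theorem 8. Stationary Markov Phases.** *The supremum of $d$ over stationary, marginally uniform Markov chains is $2/3$.*

*Outline of proof.* The chain usually moves from $t_j$ to $t_j+\epsilon$. Occasional redraws preserve the Cauchy law. See Appendix E. ∎

**Theorem 9. Phases Independent up to Order $k$.** *For every $k\ge1$ there is a process with iid blocks in which any $k$ phases are independent and uniform, and for which $d>1/2$.*

*Outline of proof.* We extend Lemma 4 to $k$ unknown parameters, and then add a component that corrects all marginals of order $k$. See Appendix F. ∎

## VI. Numerical Examples

Theorem 5 gives the following values.

| $\epsilon$ | All-pass probability $w$ | Dimension $\delta$ | Pre-log $d$ |
|---|---|---|---|
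| $\sqrt3$ | $1/3$ | $7/9$ | $5/9$ |
| $1$ | $1/2$ | $2/3$ | $7/12$ |
| $1/\sqrt3$ | $2/3$ | $5/9$ | $11/18$ |
| $0.1$ | $0.937$ | $0.376$ | $0.656$ |

For $\epsilon=1$ the pre-coder is

$$A_1=\begin{pmatrix}-3i/2&-2+2i&1-i/2\\ 1-i/2&-3&1+i/2\\ 1+i/2&-2-2i&3i/2\end{pmatrix}.$$

At $t=0$ we have $\Phi=\operatorname{diag}(-i,1,i)$, and the cancelled direction is $(2,1,2)$. At $t=1$ it is $(1,2,5)$. The transmitter never learns which direction it has cancelled.

## VII. Conclusion

With exactly uniform phases, memory can raise the pre-log from $1/2$ to values arbitrarily close to $2/3$, and no further. At information dimension $\delta>0$, the best possible bound is $\min\{2/3,(3-\delta)/4\}$.

Two questions are not settled here. One is the corresponding curve, for each $\delta$, among stationary processes alone. The other is the pre-log of a uniform phase held exactly constant over a block.

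## Appendix

### A. Reduction to the Residual Uncertainty

We use two elementary facts. A subscript $E$ means that a quantity is computed under the law conditioned on the event $E$.

**(F1)** Let $K\in\mathbb Z^k$ with $k\le3$, and let $\hat K\in\mathbb R^k$ be a function of an observation $J$. Then

$$H(K|J)\le c+c\,\mathbb E\log(1+|K-\hat K|).$$

This is Gibbs' inequality with weights proportional to $(1+|z-\hat K|)^{-4}$, $z\in\mathbb Z^k$.

**(F2)** If $\mathbb P(E)=p>0$, then $\mathrm{KL}(\mathbb P_E\|\mathbb P)=\log(1/p)$. Hence, if $J_1,J_2$ are conditionally independent given $J_3$, the chain rule for divergence gives

$$I_E(J_1;J_2|J_3)\le\log(1/p).$$

If $\mathbb E|\zeta|^2\le c$, Jensen's inequality gives $\mathbb E_E\log(2+|\zeta|)\le c\log(2/p)$.

Fix a code of length $N$, and omit the superscript $N$. Floors act coordinatewise. On $\mathbb C\times\mathbb R=\mathbb R^3$ define

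$$\pi_\phi(x,s)=x+e^{i\phi}s,\qquad \gamma(\phi)=(-e^{i\phi},1),$$

so that $\gamma(\phi)$ spans the kernel of $\pi_\phi$. Put

$$V_j=(X_j,S_j),\qquad F=S-\lfloor S\rfloor,\qquad G=\lfloor V/n\rfloor,\qquad U=(W,F,G).$$

The phases are independent of $(U,V)$. Given $U$, the vector $V$ is determined by $\lfloor S\rfloor$ and takes at most $n^N$ values. Define

$$\Lambda=H(V|Y,\theta,U).$$

**Lemma 10.** $I(W;Y|\theta)\le N(R_0+c)+\Lambda$.

*Proof.* Rotate $Y_j$ by $e^{-i\theta_j}$. The Gaussian entropy bound for each real component, followed by Jensen's inequality, gives

$$h(Y|\theta)\le\tfrac N2\log(1+P)+\tfrac N2\log(1+P+Q)+cN.$$

Also,

$$h(Y|W,\theta)\ge h(Y|W,F,\theta)=h(Z)+H(\lfloor S\rfloor|F)-H(\lfloor S\rfloor|Y,\theta,W,F).$$

The quantity $H(\lfloor S_j\rfloor|F_j)=h(S_j)-h(F_j)$ is nonnegative, and $h(F_j)\le0$. It is therefore at least $\frac12\log(1+Q)-\frac12$. The last entropy in the display is at most $H(G|Y,\theta)+\Lambda$.

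Estimate $V_j$ by $(Y_j,0)$ if $Q\le P$, and by $(0,\operatorname{Re}(e^{-i\theta_j}Y_j))$ otherwise. The mean square error, averaged over $j$, is $O(n^2)$. Thus (F1) gives $H(G|Y,\theta)\le cN$. The lemma follows from

$$\frac{1+P+Q}{1+Q}\le\frac{2(1+P)}m.\qquad∎$$

By Fano's inequality, it remains to bound $\Lambda/N$.

### B. Proof of (1)

Let $\Theta=(\theta^{(1)},\theta^{(2)},\theta^{(3)})$ consist of three independent copies of the phase sequence, independent of $(U,V,Z)$. Let $Y^{(k)}$ be the corresponding outputs. Almost surely there are unique real coefficients with

$$V_j=\sum_{k=1}^3a_j^{(k)}\gamma(\theta_j^{(k)}).$$

Set $K^{(k)}=\lfloor a^{(k)}\rfloor\in\mathbb Z^N$. We have

$$Y_j^{(1)}=\sum_{k=2}^3a_j^{(k)}\big(e^{i\theta_j^{(1)}}-e^{i\theta_j^{(k)}}\big)+Z_j.$$

This real $2\times2$ system has bounded entries. Its determinant has modulus $\sigma_j/2$, where $\sigma_j$ is the product of the distances between the three points $e^{i\theta_j^{(k)}}$. Solving it estimates $(a_j^{(2)},a_j^{(3)})$ with error $O(|Z_j|/\sigma_j)$.

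The three points are independent and uniform, so $\mathbb E\log(1+1/\sigma_j)\le c$. This is the only use of the marginals, and bounded densities would give the same estimate with another constant. By (F1),

$$H(K^{(2)},K^{(3)}|Y^{(1)},\Theta)\le cN.$$

Since $S_j=\sum_ka_j^{(k)}$, we also have $H(V|K^{(1)},K^{(2)},K^{(3)},U)\le cN$. Therefore

$$\Lambda=H(V|Y^{(1)},\Theta,U)\le H(K^{(1)}|K^{(2)},K^{(3)},\Theta,U)+cN.$$

Add the two symmetric inequalities. The chain rule gives

$$3\Lambda\le H(K^{(1)},K^{(2)},K^{(3)}|\Theta,U)+cN\le H(V|U)+cN\le N\log n+cN.$$

Since $\log n\le\frac12\log m+1$, Lemma 10 proves (1). ∎

### C. Proof of (2)

Subtract $nG_j$ from $V_j$, and subtract $\pi_{\theta_j}(nG_j)$ from $Y_j$. Since $U$ contains $G$, this leaves $\Lambda$ unchanged. We may thus assume $V_j\in[0,n)^3$.

Let $V'=(X',S')$ be a conditionally independent copy of $V$ given $(Y,\theta,U)$. Put

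$$r_j=S_j'-S_j,\qquad \xi_j=\pi_{\theta_j}(V_j'-V_j),\qquad \rho=\sum_j\mathbb E\log(1+|r_j|).$$

Then $r_j$ is an integer with $|r_j|<n$, and

$$V_j'-V_j=r_j\gamma(\theta_j)+(\xi_j,0).\tag{3}$$

Both $Y_j-\pi_{\theta_j}V_j$ and $Y_j-\pi_{\theta_j}V_j'$ have the law of $Z_j$. Hence $\mathbb E|\xi_j|^2\le4$.

**Lemma 11.** $H(V|V',U)\ge\Lambda+\rho+H([\theta]_n)-N\log n-cN$.

**Lemma 12.** $\Lambda+H(V|V',U)\le\rho+cN\sqrt{\log n}$.

Since $n\ge2$, these give

$$2\Lambda\le N\log n-H([\theta]_n)+cN\sqrt{\log n}.$$

With Lemma 10, this proves (2).

*Proof of Lemma 11.* Write

$$H(V|V',U)=H(V|V',\theta,U)+I(V;\theta|V',U).$$

The first term is at least $H(V|V',Y,\theta,U)=\Lambda$. Since $\theta$ is independent of $(V',U)$, the second is at least

$$H([\theta]_n)-\sum_jH([\theta_j]_n|V_j,V_j').$$

Let $\tilde\theta_j=\arg(-(X_j'-X_j)/r_j)$, with value zero when this is undefined. By (3), the circular distance $\Delta_j$ from $\theta_j$ to $\tilde\theta_j$ satisfies

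$$(1+|r_j|)\Delta_j\le c(1+|\xi_j|).$$

By (F1), the integer part of the left side has entropy at most $c$. Given that integer and $(V_j,V_j')$, the phase lies in two arcs of length $1/(1+|r_j|)$. These meet at most $cn/(1+|r_j|)$ quantization cells. Hence

$$H([\theta_j]_n|V_j,V_j')\le\log n-\mathbb E\log(1+|r_j|)+c.$$

Summing over $j$ proves the lemma. ∎

*Proof of Lemma 12.* The sizes $|r_j|$ may depend on the whole phase sequence, so conditioning on all of them could destroy the uniformity of the marginals. We instead reveal $V$ digit by digit, and condition on only one event for each digit.

**Step 1: ordering the digits.** Let $B=\lceil\sqrt{\log n}\,\rceil$ and $b=2^B$, so that $b^B\ge n$. For $0\le\ell<B$, let $D_{j\ell}\in\{0,\dots,b-1\}^3$ be the vector of base-$b$ digits of $V_j$ with weight $b^\ell$. Given $U$, the third components of all these vectors determine $V$. Define

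$$E_{j\ell}=\{|r_j|\ge b^{\ell+2}\},\qquad T_{j\ell}=\frac1B\big\lceil B\,\mathbb P(E_{j\ell}|U,V)\big\rceil.$$

The array $T$ is a function of $(U,V)$. For each $j$, its entries form a nonincreasing sequence of length $B$ in $\{0,1/B,\dots,1\}$. There are $\binom{2B}{B}\le4^B$ such sequences, so $H(T)\le2BN$.

Order the pairs $(j,\ell)$ by increasing $T_{j\ell}$. Break ties by decreasing $\ell$, and then by $j$. Let $\mathcal F_{j\ell}$ consist of $U$, $T$ and the digits preceding $(j,\ell)$. It contains all the more significant digits of $V_j$. Applying the chain rule for each value of $T$ gives

$$\Lambda+H(V|V',U)\le4BN+\sum_{j,\ell}\Gamma_{j\ell},\tag{4}$$

where

$$\Gamma_{j\ell}=H(D_{j\ell}|Y,\theta,\mathcal F_{j\ell})+H(D_{j\ell}|V',\mathcal F_{j\ell}).$$

Fix $(j,\ell)$ and abbreviate to $D,\mathcal F,\Gamma,r,\xi$. Write

$$V_j=v+b^\ell D+O(b^\ell),\tag{5}$$

where $v$ is the contribution of the more significant digits. It is a function of $\mathcal F$, and $V_j-v\in[0,b^{\ell+1})^3$.

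Partition the sample space into

$$E^0=\{|r|<b^\ell\},\qquad E^1=\{b^\ell\le|r|<b^{\ell+2}\},\qquad E=E_{j\ell}.$$

Revealing which event occurs gives

$$\Gamma\le2\log3+\mathbb P(E^0)\Gamma_{E^0}+\mathbb P(E^1)\Gamma_{E^1}+\mathbb P(E)\Gamma_E.\tag{6}$$

Events of probability zero are omitted.

**Step 2: small and intermediate differences.** Let $p_0=\mathbb P(E^0)$. On $E^0$, equations (3) and (5) show that $b^{-\ell}(V_j'-v)$ estimates $D$ with error $O(1+|\xi|)$. Thus (F1) and (F2) give

$$H_{E^0}(D|V',\mathcal F)\le c\log(2/p_0).$$

The pair $(D,\mathcal F)$ is a function of $(U,V)$, and $\mathcal F$ contains $U$. Hence

$$H_{E^0}(D|Y,\theta,\mathcal F)\le H_{E^0}(D|V',\mathcal F)+I_{E^0}(V;V'|Y,\theta,U).$$

The last term is at most $\log(1/p_0)$ by (F2). It follows that $p_0\Gamma_{E^0}\le c$.

For $E^1$ we use $\Gamma_{E^1}\le6\log b=6B$. For fixed $j$, this event occurs for at most two values of $\ell$. So $E^0$ and $E^1$ together contribute $O(BN)$ to (4).

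**Step 3: large differences.** Let $p=\mathbb P(E)$. We prove

$$\Gamma_E\le H_E(D|\mathcal F)+c\log(2/p).\tag{7}$$

Throughout this step we work under $\mathbb P_E$. Let $\Omega$ denote all variables introduced so far. Draw $\phi$ from the conditional law of $\theta_j$ given $(U,V)$, conditionally independently of $\Omega$. Then $(\phi,D,\mathcal F)$ has the same law as $(\theta_j,D,\mathcal F)$.

Before conditioning on $E$, the phase $\theta_j$ was uniform and independent of $(U,V)$. Therefore

$$
\begin{aligned}
\mathrm{KL}\big(\mathbb P_E^{\phi,\Omega}\,\|\,\mathrm{Unif}\times\mathbb P_E^\Omega\big)
&=\mathrm{KL}\big(\mathbb P_E^{\theta_j,U,V}\,\|\,\mathrm{Unif}\times\mathbb P_E^{U,V}\big)\\
&\le\mathrm{KL}\big(\mathbb P_E^{\theta_j,U,V}\,\|\,\mathbb P^{\theta_j,U,V}\big)\le\log(1/p).
\end{aligned}
$$

In particular, $I_E(\phi;\Omega)\le\log(1/p)$. The function $|e^{i\psi}-1|^{-1/2}$ is integrable on the circle. So the variational formula for divergence gives, for every angle $\hat\theta$ determined by $\Omega$,

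$$\mathbb E_E\log\frac1{|e^{i\phi}-e^{i\hat\theta}|}\le c\log(2/p).\tag{8}$$

Let $\Pi=\lfloor\pi_\phi D\rfloor\in\mathbb Z^2$. By (5), $b^{-\ell}(Y_j-\pi_{\theta_j}v)$ estimates $\pi_{\theta_j}D$ with error $O(1+|Z_j|)$. Using (F1), (F2) and the equality of laws, we obtain

$$H_E(D|Y,\theta,\mathcal F)\le H_E(D|\Pi,\phi,\mathcal F)+c\log(2/p).\tag{9}$$

The other term of $\Gamma_E$ satisfies

$$H_E(D|V',\mathcal F)\le I_E(\phi;\Omega)+H_E(\Pi|\phi,\mathcal F)+H_E(D|\Pi,\phi,V',\mathcal F).\tag{10}$$

We bound the last entropy by constructing an estimate of $D$. The vector $(x,s)=V_j'-v$ is known from $(V',\mathcal F)$. On $E$ we have $|s-r|\le b^{\ell+1}\le|r|/2$, and (3) gives

$$|x+e^{i\theta_j}s|\le|\xi|+cb^{\ell+1}.$$

Set $\hat\theta=\arg(-x/s)$, with value zero if $x=0$. Then

$$|e^{i\theta_j}-e^{i\hat\theta}|\le c\,b^{\ell+1}(1+|\xi|)/|r|.$$

The known linear functional $\lambda(z)=\operatorname{Re}(e^{-i\hat\theta}\pi_{\hat\theta}z)$ has bounded norm and satisfies

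$$\lambda(\gamma(\psi))=\tfrac12|e^{i\psi}-e^{i\hat\theta}|^2.$$

Since $|r|\ge b^{\ell+2}$, it follows that $|r\lambda(\gamma(\theta_j))|\le cb^\ell(1+|\xi|)^2$. By (3) and (5),

$$b^{-\ell}\lambda(x,s)=\lambda(D)+O\big((1+|\xi|)^2\big).$$

Let $D_S$ be the third component of $D$. We have the identities

$$D=(\pi_\phi D,0)+D_S\gamma(\phi),\qquad D_S=\frac{\lambda(D)-\lambda(\pi_\phi D,0)}{\lambda(\gamma(\phi))}.$$

Substitute $\Pi$ for $\pi_\phi D$ and $b^{-\ell}\lambda(x,s)$ for $\lambda(D)$. This estimates $D$ from $(\Pi,\phi,V',\mathcal F)$ with error

$$O\!\left(\frac{(1+|\xi|)^2}{|e^{i\phi}-e^{i\hat\theta}|^2}\right).$$

By (F1), (F2) and (8), the last entropy in (10) is at most $c\log(2/p)$. Finally,

$$H_E(D|\Pi,\phi,\mathcal F)+H_E(\Pi|\phi,\mathcal F)=H_E(D|\phi,\mathcal F)\le H_E(D|\mathcal F).$$

Adding (9) and (10) now proves (7).

**Step 4: summation.** Return to the original law. Let

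$$\imath_{j\ell}=-\log\mathbb P(D_{j\ell}|\mathcal F_{j\ell})$$

be the conditional self-information of the digit. It is a nonnegative function of $(U,V)$. Gibbs' inequality and the definition of $T$ give

$$\mathbb P(E_{j\ell})\,H_{E_{j\ell}}(D_{j\ell}|\mathcal F_{j\ell})\le\mathbb E[1_{E_{j\ell}}\imath_{j\ell}]\le\mathbb E[T_{j\ell}\imath_{j\ell}].$$

Combine this with (4), (6), (7), Step 2 and $p\log(2/p)\le c$. We obtain

$$\Lambda+H(V|V',U)\le\mathbb E\sum_{j,\ell}T_{j\ell}\imath_{j\ell}+cBN.\tag{11}$$

Fix a value $T=\tau$. For $1\le k\le B$, the set $J_k=\{(j,\ell):\tau_{j\ell}\ge k/B\}$ is a final segment of our order. Hence

$$\mathbb E\Big[\sum_{(j,\ell)\in J_k}\imath_{j\ell}\,\Big|\,T=\tau\Big]=H(D_{J_k}|D_{J_k^c},U,T=\tau)\le|J_k|\log b.$$

The inequality holds because, given the conditioning, the $|J_k|$ remaining digits of $S$ determine $V$. Sum over $k$, divide by $B$ and average over $T$. Since $\log b=B$, this gives

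$$\mathbb E\sum_{j,\ell}T_{j\ell}\imath_{j\ell}\le B\,\mathbb E\sum_{j,\ell}T_{j\ell}\le B\sum_{j,\ell}\mathbb P(E_{j\ell})+BN\le\rho+BN.$$

The last step uses $B\sum_\ell1_{E_{j\ell}}\le\log(1+|r_j|)$. Substitution in (11) proves the lemma. ∎

### D. Proof of Theorem 3

For $P<1$ the claimed rate is negative, so assume $P\ge1$. Put $a=1+\|A\|$ and $\tau=\min\{P,Q\}/(2a^2)$. Take

$$X_0\sim\mathcal{CN}(0,\tfrac P2I_L),\qquad \tilde S\sim\mathcal N(0,\tau I_L),$$

independent of each other and of $S=S^L$. Choose

$$U=(X_0,\ S-\tilde S),\qquad X=X_0-A\tilde S.$$

The power constraint holds, and

$$I(U;S)=\tfrac L2\log(1+Q/\tau)\le\tfrac L2\log\big(3a^2\max\{1,Q/P\}\big).$$

Conditioning on $\tilde S$ gives

$$h(Y|\theta)-h(Z)\ge\tfrac L2\log(1+P/2)+\tfrac L2\log(1+P/2+2Q).$$

Next,

$$Y=X_0+\Phi(S-\tilde S)+(\Phi-A)\tilde S+Z.$$

The real linear map $\Phi-A:\mathbb R^L\to\mathbb C^L$ has norm at most $a$ and expected rank $L(1-g)$. Therefore

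$$h(Y|U,\theta)-h(Z)\le\tfrac{L(1-g)}2\log(1+2a^2\tau)=\tfrac{L(1-g)}2\log m.$$

Both $1+P/2$ and $(1+P/2+2Q)/\max\{1,Q/P\}$ are at least $(1+P)/2$. Theorem 1 now gives

$$C\ge\log(1+P)-\tfrac{1-g}2\log m-\log a-1-\tfrac12\log3,$$

which implies the claim. ∎

### E. Proof of Theorem 8

Let $t_1$ have density $f$. Given $t_j=t$, set $t_{j+1}=t+\epsilon$ with probability $\min\{1,f(t+\epsilon)/f(t)\}$. Otherwise redraw $t_{j+1}$ from the density

$$\frac{[f(u)-f(u-\epsilon)]^+}{\eta},\qquad \eta=\frac2\pi\arctan\frac\epsilon2.$$

If $t_j$ has density $f$, the shifts contribute $\min\{f(u-\epsilon),f(u)\}$ to the density of $t_{j+1}$. The redraws have probability $\eta$ and contribute the rest of $f(u)$. So $\theta_j=2\arctan t_j$ is a stationary, marginally uniform Markov chain.

Redraws are regeneration times. They occur almost surely from every starting point, because for positive $t$ the shift probabilities telescope to zero. Two consecutive redraws have positive probability. The stationary chain is therefore aperiodic and regenerative, hence mixing, and its sequence of triples is ergodic.

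Each triple is all-pass with probability at least $1-2\eta$. Theorem 3 and Lemma 4 give

$$d\ge\frac12+\frac{1-2\eta}6,$$

which tends to $2/3$ as $\epsilon\to0$. Theorem 2 gives the converse. ∎

### F. Proof of Theorem 9

Let $L=\binom{k+2}2$. Choose real affine functions $\tau_1,\dots,\tau_L$ on $\mathbb R^k$ such that:

1. the linear parts of any $k$ of them are linearly independent;
2. the polynomials $q_j=1+\tau_j^2$ form a basis of the polynomials of degree at most two.

Each property holds outside a proper algebraic set of coefficients. For the second, note that the functions $1+\tau^2$ span the constants and all squares of affine functions, and hence all quadratics. Both properties can therefore be met.

Define $A$ by the polynomial identities $(1+i\tau_j)^2=\sum_lA_{jl}q_l$. Let $\nu$ be the law of $(2\arctan\tau_j(t))_{j\le L}$, with $t$ uniform on $[0,1]^k$. Under $\nu$, the nonzero real vector $q(t)$ satisfies $\Phi q(t)=Aq(t)$.

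By the first property, the marginal of $\nu$ on any set $I$ of at most $k$ coordinates has a bounded density $f_I$ with respect to the uniform law. With $f_\emptyset=1$, form the usual Hoeffding decomposition

$$u_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}f_J,\qquad \Psi=\sum_{|I|\le k}u_I.$$

Each $u_I$ integrates to zero in each of its own variables. Hence, for $|K|\le k$, integrating $\Psi$ over the coordinates outside $K$ gives $\sum_{I\subseteq K}u_I=f_K$. In particular, $\Psi$ has integral one.

Put $\beta=1/\|\Psi\|_\infty>0$ and

$$\mu=\beta\nu+(1-\beta\Psi)\,\mathrm{Unif}.$$

This is a probability law, and its marginals of order at most $k$ are uniform. With iid blocks of law $\mu$, any $k$ phases are independent and uniform. Since $\mu\ge\beta\nu$, Theorem 3 applies with $g\ge\beta/L$. Thus $d\ge\frac12+\frac{\beta}{2L}$. ∎
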